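# Counting Subgraphs under Shuffle Differential Privacy: Lower Bounds for Low Communication and for Dot-Product Analyzers

Claude

*Autonomous unpublished manuscript*

## Abstract

Fang and Yi (CCS 2025) gave one-round shuffle protocols that count triangles, 4-cycles and 3-hop paths under edge differential privacy, on $n$-node graphs of degree at most $d$. We study how far these protocols can be improved, for constant $\varepsilon$ and small $\delta$, without assuming robustness to dropouts or collusion.

First, every one-round protocol for 4-cycles with $b\le c\min\{d^2,\sqrt{nd}\}$ bits per node, for a small constant $c$, has mean squared error $\Omega(nd^3\min\{1,d/b\}^3)$. For $d\le n^{1/4}$, matching a trusted curator therefore takes $\Omega(d^2)$ bits per node, although an adjacency list has only $O(d\log n)$ bits.

Second, we consider protocols whose estimate, like the three above, is a quadratic function of sums of local vectors. The noise and the communication are unrestricted. Such protocols have mean squared error $\Omega(n)$ for every connected pattern other than a star, and $\Omega(nd^3)$ for 4-cycles. For Fang and Yi's 3-hop path count, the optimum in this class is $\Theta(nd+d^4)$. We attain it with $\tilde O(d)$ bits per node, improving on their variance of $\tilde O(nd^{4.5})$ with $\tilde O(d^{1.5})$ bits.

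**Keywords:** Differential privacy; Shuffle model; Subgraph counting; Lower bounds

## 1 Introduction

Counts of small subgraphs are basic summaries of a network, but they depend on relationships that its members may wish to hide. In the shuffle model of differential privacy (DP), each node computes messages from its own adjacency list. An untrusted analyst receives the messages without their senders' names.

Fang and Yi [13] showed that one round of shuffling improves on randomized response for several patterns. Their protocols estimate degrees, adjacency bits and star frequencies, and then take a dot product. All the resulting variance bounds are at least linear in the number of nodes $n$, whereas a trusted curator's variance depends only on the degree bound $d$.

No unconditional lower bound can explain this gap, because Bitansky et al. [6] showed that one round of shuffling can emulate a trusted curator. A lower bound must therefore charge for some resource. The protocols of [13] suggest two: the number of bits that a node sends, and the form of the analyzer. We prove lower bounds for each.

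### 1.1 Our Results

Table 1 lists the main bounds. Throughout, *error* means worst-case mean squared error, which is the variance for an unbiased estimator. In a *dot-product protocol* (Definition 2.1), the estimate is a quadratic polynomial in a sum of vectors computed by the nodes. The three protocols of [13] in the table have this form.

**Table 1: Error of one-round shuffle protocols, for constant $\varepsilon$ and inverse-polynomial $\delta$.** The fifth column assumes $b\le c\min\{d^2,\sqrt{nd}\}$. Without sampling, [13] obtains $nd^4$ in place of $nd^{4.5}$, at a higher communication cost.

| Count | Fang and Yi | Dot product, lower bound | Dot product, upper bound | Any protocol, $b$ bits per node | Central DP |
|---|---|---|---|---|---|
| $C_\triangle$ | $\tilde O(n^2d+nd^3)$ | $\Omega(n)$ | $\tilde O(nd^3)$ | – | $O(d^2)$ |
| $C_\square$ | $\tilde O(n^2d^2+nd^{4.5})$ | $\Omega(nd^3)$ | $\tilde O(nd^4)$ | $\Omega(nd^3\min\{1,d/b\}^3)$ | $O(d^4)$ |
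| $C_\sqcup$ | $\tilde O(nd^{4.5})$ | $\Omega(nd+d^4)$ | $O(nd+d^4)$ | – | $O(d^4)$ |

For 4-cycles, the trade-off holds for arbitrary randomizers and analyzers. When $d=o(n)$, it implies that the central error $O(d^4)$ requires $\Omega(\min\{d^2,(nd^2)^{1/3}\})$ bits per node. For $n^{\Omega(1)}\le d\le n^{1-\Omega(1)}$, this is polynomially more than sending the adjacency list in the clear. For $k$-cycles and $n\ge d^{3k}$, the requirement rises to $\Omega(d^{\lfloor k/2\rfloor})$ bits.

For 3-hop paths, we determine the best error of a dot-product protocol up to a constant factor. Our protocol reduces the variance bound of [13] by a factor of order $\min\{d^{3.5},n\sqrt d\}$, and it sends fewer bits. For $d\ge n^{1/3}$, it matches the central model.

For triangles and 4-cycles, dot-product protocols can avoid the $n^2$ terms of [13], but they cannot avoid a linear dependence on $n$.

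*Limitations.* Only the dot-product bound for $C_\sqcup$ is shown to be tight in both $n$ and $d$. The communication bound says nothing about protocols with more than $\sqrt{nd}$ bits per node, and we prove no matching upper bound for it. The dot-product bounds do not cover analyzers of degree three or more. Our protocols are private in the model of [13], but not against an analyst who colludes with nodes.

### 1.2 Related Work

Imola et al. [16] introduced subgraph counting in the shuffle model, and [13] improved and extended their protocols. Under local DP, Eden et al. [11] proved lower bounds for triangles, and Hu et al. [15] gave multi-round protocols for acyclic patterns. Chen and Peng [8] showed that the optimal additive error of interactive local protocols is $\tilde\Theta(\sqrt n\,d^{k-2})$ for connected $k$-node patterns. These lower bounds do not apply to shuffle protocols.

Many lower bounds for multi-message shuffling assume that privacy survives when users drop out [1]. Others bound the number of messages instead [5, 7]. Our communication bound is of the second kind. It combines the residual-function attack [14] with reconstruction [9], which was first used for subgraph counting in [11]. Its counting step is analogous to Nečiporuk's method for randomized encodings [2]. The difficulty specific to graphs is that an edge appears in two lists, so an attacker can vary only the edges between nodes that it simulates.

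Our dot-product bounds use the fact that the noise covariance must dominate the sensitivity directions, as in lower bounds for factorization mechanisms [12]. They resemble the two-party bound for inner products [18]. That bound does not apply here, since privacy is required only against the analyst.

Our protocols use secure summation [3, 17] and masks in the style of Beaver [4]. Cancelling the error terms that are linear in the noise is also the idea behind the two-round local protocol of [8]. We carry out such a cancellation in one round.

## 2 Preliminaries

### 2.1 Shuffle DP in Graphs

An *instance* $I$ is a graph on $v_1,\dots,v_n$ with adjacency matrix $A$ and degrees $d_i\le d$. Node $v_i$ computes a list of messages from $i$, its adjacency list, public coins and independent private coins. The analyst's *view* consists of the public coins and the multiset of all messages.

A protocol is *private* if, for every value of the public coins, all instances $I,I'$ that differ in one edge, and every event $Z$,
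$$\Pr[\mathrm{view}(I)\in Z]\le e^\varepsilon\Pr[\mathrm{view}(I')\in Z]+\delta .$$
Its *error* for a count $C$ is $\max_I\mathbb E(\tilde C-C(I))^2$, where $\tilde C$ is the analyst's estimate. It uses *$b$ bits per node* if each node's list of messages has a prefix-free encoding of expected length at most $b$ on every input.

We write $C_\triangle$ and $C_\square$ for the numbers of triangles and 4-cycles. The 3-hop path count of [13] is
$$C_\sqcup=\sum_{i,j}A_{ij}(d_i-1)(d_j-1).$$
It equals twice the number of 3-hop paths plus six times the number of triangles.

**Definition 2.1 (Dot-product protocol).** A protocol is a *dot-product protocol* if the following holds for every value of the public coins. Each node $v_i$ determines, from its input and coins, a finite-dimensional real vector $m_i$ with finite second moments. The sum $M=\sum_i m_i$ is a function of the view, and $\tilde C$ is a polynomial of degree at most two in $M$.

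The noise in $m_i$ may depend on the node's input, and its coordinates may be correlated in any way.

### 2.2 DP Mechanisms

We use composition, post-processing and group privacy [10]. A mechanism within total variation distance $\tau$ of an $(\varepsilon,\delta)$-DP mechanism on every input is $(\varepsilon,\delta+(1+e^\varepsilon)\tau)$-DP.

For an integer $\Delta\ge1$, let $\mathrm{TLap}(\Delta,\varepsilon,\delta)$ have mass proportional to $e^{-\varepsilon|k|/\Delta}$ on the integers $|k|\le\Delta(1+\lceil\ln(1/\delta)/\varepsilon\rceil)$. It has mean zero and variance $O(\Delta^2/\varepsilon^2)$. Adding it to an integer function of sensitivity $\Delta$ gives $(\varepsilon,\delta)$-DP, because the $\Delta$ outermost points on either side have mass at most $\delta$.

To *write* $y\in\mathbb Z_p$ to a *cell*, a node draws $k$ uniform elements of $\mathbb Z_p$ conditioned on having sum $y$. It sends each element as a message tagged with the cell's name.

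**Lemma 2.2 ([17]; [3, Lemma 2.1]).** For some $k=O(\log(pw/\tau))$, the following holds. Any two sequences of at most $w$ writes to a cell, with the same length and the same sum, produce message multisets within total variation distance $\tau$.

The integers we write are bounded by $\mathrm{poly}(n/\delta)$. We take $p=\mathrm{poly}(n/\delta)$ large enough that sums do not wrap around. A write then costs $\tilde O(1)$ bits.

### 2.3 Notation

The budget $\varepsilon$ and the pattern are fixed, and hidden constants may depend on them. We assume $d_0\le d<n$ for a sufficiently large constant $d_0$. Lower bounds hold for all $\delta$ below a sufficiently small constant. Upper bounds assume $\delta\ge n^{-O(1)}$, and $\tilde O$ hides powers of $\log n$.

We write $\mathrm{Ent}$ for entropy in bits, $J$ for an all-ones matrix, and $H$ for a Hadamard matrix whose order is a power of two. If $H$ has order $h$, all its singular values equal $\sqrt h$.

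## 3 Main Building Blocks

### 3.1 Common Mass

Our lower bounds use privacy only through the next lemma.

**Lemma 3.1.** Fix the public coins of a private protocol. Let $I_\sigma$, $\sigma\in\{0,1\}^\ell$, be the instances obtained by switching $\ell=O(1)$ given edges on or off. Put $\omega=e^{-\ell\varepsilon}/2$.

(a) There is a distribution $\pi$ such that the law of the view on each $I_\sigma$ is at least $\omega\pi$.

(b) In a dot-product protocol, let $\mu_\sigma$ and $\Sigma_\sigma$ be the mean and covariance of $M$ on $I_\sigma$. There is a vector $\bar\mu$ with $(\lambda^\top(\mu_\sigma-\bar\mu))^2\le\lambda^\top\Sigma_\sigma\lambda/\omega$ for all $\sigma$ and all vectors $\lambda$.

*Proof.* Let $P_\sigma$ be the law of the view. By group privacy, $(P_0-e^{\ell\varepsilon}P_\sigma)_+$ has mass at most $\ell e^{\ell\varepsilon}\delta$. Pointwise,
$$e^{\ell\varepsilon}\min_\sigma P_\sigma\ \ge\ P_0-\sum_\sigma(P_0-e^{\ell\varepsilon}P_\sigma)_+ .$$
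For small $\delta$, the measure $\min_\sigma P_\sigma$ therefore has mass at least $\omega$. Normalizing it gives $\pi$. For (b), take $\bar\mu=\mathbb E_\pi M$ and apply Jensen's inequality to $(\lambda^\top(M-\mu_\sigma))^2$. □

We also need a fact about positive semidefinite matrices $\Sigma_p$ with sum $\Sigma$. If $(\lambda^\top a)^2\le\kappa\,\lambda^\top\Sigma\lambda$ for all $\lambda$, then
$$a=\sum_p\Sigma_p^{1/2}t_p\quad\text{for some vectors with}\quad\sum_p\|t_p\|^2\le\kappa. \tag{1}$$
Indeed, $a$ lies in the range of $\Sigma$. Take $t_p=\Sigma_p^{1/2}\Sigma^+a$, and use the hypothesis with $\lambda=\Sigma^+a$.

### 3.2 Reconstruction through Probe Nodes

Removing a few nodes' messages from the view reveals only as many bits as those nodes sent. Once the messages are removed, the nodes can be simulated with any edges among them.

**Lemma 3.2.** Let $S$ be a set of nodes, called *probes*. Let the instance $I(X,F)$ consist of a fixed graph, a subset $X\in\{0,1\}^N$ of $N$ further edges with no endpoint in $S$, and a set $F$ of further edges inside $S$. Suppose that, for some distribution of $F$,
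$$C(I(X,F))=c_0(X)+c_1(F)+\langle w(F),X\rangle ,$$
and all eigenvalues of $\mathrm{Cov}(w(F))$ are at least $\gamma$. Put $\omega=e^{-\varepsilon}/2$. If a private protocol uses $b\le\omega N/(2|S|)$ bits per node, its error is at least $\gamma\omega^2N/16$.

*Proof.* Let $X$ be uniform. Let $Z$ consist of the public coins and the multiset of messages from nodes outside $S$. The joint law of $(X,Z)$ does not depend on $F$.

First run the protocol with $F=\emptyset$. The binary entropy function $\phi$ satisfies
$$2\min\{p,1-p\}\le\phi(p)\le2\sqrt{p(1-p)}.$$
The left inequality and Lemma 3.1(a) give $\mathrm{Ent}(X_e\mid X_{-e},\mathrm{view})\ge\omega$ for every coordinate $e$. By the chain rule, $\mathrm{Ent}(X\mid\mathrm{view})\ge\omega N$.

Let $Y$ be the probes' messages in this run. Given the public coins, $Y$ is independent of $(X,Z)$ and has entropy at most $|S|b$. The pairs $(Z,Y)$ and $(\mathrm{view},Y)$ determine each other. Hence
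$$\mathrm{Ent}(X\mid Z)=\mathrm{Ent}(X\mid\mathrm{view},Y)\ge\omega N-|S|b\ge\omega N/2 .$$
Put $p_e=\Pr[X_e=1\mid Z]$, so that $\sum_e\mathbb E\phi(p_e)\ge\omega N/2$. By Cauchy–Schwarz, every estimate $\hat X(Z)$ satisfies
$$\mathbb E\|\hat X-X\|^2\ge\sum_e\mathbb E\,p_e(1-p_e)\ge\tfrac14\sum_e\mathbb E\,\phi(p_e)^2\ge\omega^2N/16. \tag{2}$$

Now draw $F$ independently of $X$. The probes' lists do not depend on $X$, so $\mathbb E[\tilde C\mid X,Z,F]$ is a function $g(Z,F)$. For each $Z$, project $F\mapsto g(Z,F)-c_1(F)$ orthogonally onto the span of the coordinates of $w-\mathbb Ew$. Write the projection as $\langle w-\mathbb Ew,\hat X(Z)\rangle$.

For fixed $(X,Z)$, the projection of $g-C$ is $\langle w-\mathbb Ew,\hat X-X\rangle$. Its second moment is at least $\gamma\|\hat X-X\|^2$. Jensen's inequality and (2) finish the proof. □

### 3.3 A Rank Bound for Dot Products

**Lemma 3.3.** Split the nodes into two sides. Let the instance $I(s,t)$ consist of a fixed graph, $N$ edges inside the first side switched by $s\in\{\pm1\}^N$, and $N$ edges inside the second side switched by $t\in\{\pm1\}^N$. Suppose that
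$$C(I(s,t))=c_1(s)+c_2(t)+s^\top Pt .$$
Then every private dot-product protocol has error $\Omega\big(\min_{\mathrm{rank}\,R\le N/4}\|P-R\|_F^2\big)$.

*Proof.* Let $s,t$ be uniform. Fix the public coins so that the mean squared error $\mathcal E$, averaged over $s$ and $t$, is at most the protocol's error. Write $M=M_1+M_2$ according to the sides. The pairs $(s,M_1)$ and $(t,M_2)$ are independent, and
$$\tilde C=Q_1(M_1)+Q_2(M_2)+M_1^\top BM_2$$
for some functions $Q_1,Q_2$ and a symmetric matrix $B$.

Put $U_1=\mathbb E[M_1s^\top]$ and $\xi_1=M_1-\mathbb EM_1-U_1s$. Then $\xi_1$ has mean zero and is uncorrelated with $s$. Let $S_1=\mathrm{Cov}(\xi_1)^{1/2}$. Define $U_2,\xi_2,S_2$ in the same way.

*Accuracy.* Project $\tilde C-C$ onto the orthogonal complement of the functions that depend on only one side. The result is $(U_1s+\xi_1)^\top B(U_2t+\xi_2)-s^\top Pt$. Expanding gives four orthogonal terms, so
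$$\|U_1^\top BU_2-P\|_F^2+\|U_1^\top BS_2\|_F^2+\|S_1BU_2\|_F^2+\|S_1BS_2\|_F^2\le\mathcal E. \tag{3}$$

*Privacy.* A column $a$ of $U_1$ or $U_2$ is half the change in $\mathbb E[M\mid s,t]$ caused by one edge, averaged over the other edges. By Lemma 3.1(b) and Jensen's inequality,
$$(\lambda^\top a)^2\le\omega^{-1}\lambda^\top\mathbb E[\mathrm{Cov}(M\mid s,t)]\lambda\le\omega^{-1}\lambda^\top(S_1^2+S_2^2)\lambda .$$
By (1), we can write $U_j=S_1X_j+S_2Y_j$ with $\|X_j\|_F^2+\|Y_j\|_F^2\le N/\omega$ for $j=1,2$. Substituting verifies the identity
$$U_1^\top BU_2=X_1^\top(S_1BU_2)+(U_1^\top BS_2)Y_2+Y_1^\top(S_1BS_2)^\top X_2-X_1^\top(S_1BS_2)Y_2. \tag{4}$$
Every matrix in parentheses is bounded by (3).

The matrix obtained by stacking $X_j$ on $Y_j$ has at most $N/8$ singular values above $\sqrt{8/\omega}$. Let $\Pi_j$ project onto the orthogonal complement of the corresponding right singular vectors. Then $X_j\Pi_j$ and $Y_j\Pi_j$ have operator norm $O(1)$. By (3) and (4), $\|\Pi_1P\Pi_2\|_F=O(\sqrt{\mathcal E})$. Finally, $R=P-\Pi_1P\Pi_2$ has rank at most $N/4$. □

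We apply the lemma when $P$ is the sum of a matrix whose singular values all equal $\alpha$ and a matrix of rank at most $N/2$. By the Eckart–Young theorem, the error is then
$$\Omega(N\alpha^2). \tag{5}$$

## 4 Subgraph Counting

### 4.1 Triangle Counting

#### 4.1.1 Lower Bound

A triangle has no two disjoint edges, so Lemma 3.3 does not apply. The following argument covers every connected pattern except stars.

**Theorem 4.1.** Let $G$ be a fixed connected pattern in which no node meets all the edges. Every private dot-product protocol that counts copies of $G$ has error $\Omega(n)$.

*Proof.* Let $G$ have $\ell$ edges. Take $N=\Omega(n)$ disjoint copies $G_1,\dots,G_N$, and keep each edge $e$ according to a uniform sign $x_e$. The count is $C(x)=\sum_i\prod_{e\in G_i}(1+x_e)/2$. Fix the public coins so that the averaged error $\mathcal E$ is at most the protocol's error. Write $\tilde C=M^\top BM+a^\top M+c$ with $B$ symmetric.

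Given $x$, let the vector $m_p$ of node $p$ have mean $\mu_p$ and covariance $\Sigma_p$. Both depend only on the edges at $p$. Put $\xi_p=m_p-\mu_p$, $\mu=\sum_p\mu_p$ and $\Delta_e=\mu(x)-\mu(x^e)$, where $x^e$ is $x$ with coordinate $e$ flipped.

*Step 1: finding an accurate copy.* Let $\beta(x)$ be the bias. There is an orthogonal decomposition
$$\tilde C-C=\beta+\sum_pT_p+2\sum_{p<q}\xi_p^\top B\xi_q,\qquad T_p=\xi_p^\top B\xi_p-\mathrm{tr}(B\Sigma_p)+\xi_p^\top(2B\mu+a).$$
Fix $\xi_p$ and the edges at $p$. Then $T_p$ is a polynomial of degree at most $\ell$ in the other signs, and flipping $x_e$ changes it by $2\xi_p^\top B\Delta_e$. Parseval's identity gives
$$\sum_{e\not\ni p}\mathbb E\|\Sigma_p^{1/2}B\Delta_e\|^2\le\ell\,\mathbb ET_p^2 .$$
Let $D_if$ be the average of $f\cdot\prod_{e\in G_i}x_e$ over the signs in $G_i$. Since $\beta$ has degree at most $2\ell$, Parseval's identity also gives $\sum_i\mathbb E(D_i\beta)^2\le2\,\mathbb E\beta^2$. Hence the quantities
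$$E_i=\sum_{p\in G_i}\sum_{q\ne p}\|\Sigma_p^{1/2}B\Sigma_q^{1/2}\|_F^2+\sum_{e\in G_i}\sum_{p\notin e}\|\Sigma_p^{1/2}B\Delta_e\|^2+(D_i\beta)^2$$
satisfy $\sum_i\mathbb EE_i=O(\mathcal E)$. We can therefore fix $i$ and the signs outside $G_i$ so that $E_i\le\tau^2$ for all $2^\ell$ remaining settings, where $\tau^2=O(\mathcal E/N)$.

Treat each node of $G_i$ as a *party*. Merge all other nodes into one more party, adding their means and covariances. The squared norms above are additive under merging. Thus, for distinct parties $p,q$ and any edge $e\in G_i$ not incident to $p$,
$$\|\Sigma_p^{1/2}B\Sigma_q^{1/2}\|_F\le\tau,\qquad\|\Sigma_p^{1/2}B\Delta_e\|\le\tau. \tag{6}$$

*Step 2: bounding $\tau$ from below.* By Lemma 3.1(b) and (1), there is one vector $\bar\mu$ such that, in each of the $2^\ell$ settings,
$$\mu-\bar\mu=\sum_p\theta_p,\qquad\theta_p=\Sigma_p^{1/2}t_p,\qquad\|t_p\|=O(1).$$
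The mean $\mathbb E[\tilde C\mid x]$ equals $\sum_{p,q}\theta_p^\top B\theta_q$ plus terms that each depend only on one party's edges. Every party misses an edge of $G_i$, so $D_i$ annihilates those terms. By (6), the summands with $p\ne q$ are $O(\tau)$.

For the summand with $p=q$, choose an edge $e\in G_i$ not incident to $p$. Let primes denote values at $x^e$. Then $\Sigma_p'=\Sigma_p$, and (6) gives
$$\theta_p^\top B\theta_p-\theta_p'^\top B\theta_p'=(\theta_p+\theta_p')^\top B\Big(\Delta_e-\sum_{q\ne p}(\theta_q-\theta_q')\Big)=O(\tau).$$
Therefore $D_i\mathbb E[\tilde C\mid x]=O(\tau)$. But $D_iC=2^{-\ell}$ and $|D_i\beta|\le\tau$. So $\tau=\Omega(1)$, and $\mathcal E=\Omega(N)$. □

#### 4.1.2 Mechanism

The $n^2$ terms in [13] come from products of two noise variables. A node that draws both variables can subtract their product.

For $i<j$, let $W_{ij}$ be the number of common neighbors of $v_i$ and $v_j$. With inner products taken over these pairs,
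$$3C_\triangle=\langle W,A\rangle,\qquad4C_\square=\langle W,W\rangle-\sum_i\binom{d_i}2 .$$
Let $(f,f')$ be $(W,A)$ for triangles and $(W,W)$ for 4-cycles. For each unit of each entry of the two tables, one node sends a token naming the entry. For $W$ this is the common neighbor, and for $A$ it is the endpoint with the smaller index.

For each pair $i<j$, node $v_i$ draws independent truncated Laplace variables $\eta_{ij}\in[-L,L]$ and $\eta'_{ij}\in[-L',L']$. It sends $L+\eta_{ij}$ and $L'+\eta'_{ij}$ extra tokens for the two entries. The tokens reveal exactly $z=f+\eta$ and $z'=f'+\eta'$.

Node $v_i$ also writes $-\sum_{j>i}\eta_{ij}\eta'_{ij}$ to a common cell. For 4-cycles, it subtracts a further $\binom{d_i}2$. Node $v_1$ adds truncated Laplace noise $\nu$ to its write. The analyst adds the cell's sum to $\langle z,z'\rangle$ and rescales.

#### 4.1.3 Analysis

**Theorem 4.2.** With suitable noise parameters, these are private, unbiased dot-product protocols with $\tilde O(n\sqrt d+d^2)$ bits per node. The variance is $\tilde O(nd^3)$ for triangles and $\tilde O(nd^4)$ for 4-cycles.

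*Proof.* Put $\delta_1=\delta/(3+e^\varepsilon)$. An edge changes at most $2d$ entries of $W$ and one entry of $A$, each by one. By advanced composition, noise bounded by $\tilde O(\sqrt d)$ for $W$ and by $\tilde O(1)$ for $A$ makes $(z,z')$ satisfy $(\varepsilon/2,\delta_1)$-DP.

The unscaled output is $\langle z,f'\rangle+\langle f,z'\rangle-\langle f,f'\rangle+\nu$, less $\sum_i\binom{d_i}2$ for 4-cycles. All table entries are $\tilde O(d)$. For fixed $(z,z')$, the expression without $\nu$ thus has sensitivity $\Delta=\tilde O(d^2)$. Taking $\nu\sim\mathrm{TLap}(\Delta,\varepsilon/2,\delta_1)$ makes the tables and the output jointly $(\varepsilon,2\delta_1)$-DP. By Lemma 2.2, the view can be simulated from them within distance $\delta_1$. This proves privacy.

The unscaled output differs from its target by $\langle\eta,f'\rangle+\langle f,\eta'\rangle+\nu$, which has mean zero. The variance bounds follow from $\|A\|^2\le nd$ and $\|W\|^2\le nd^3$. Each node sends $\tilde O(n\sqrt d+d^2)$ tokens and makes one write. □

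### 4.2 4-cycle Counting

#### 4.2.1 Construction

We now build the instances for Lemma 3.2. Let $h$ be the largest power of two that is at most $d/6$. Let $g\le h$ be a power of two with $6g^2h\le n$, and put $r=h/g$. Using $J$ and $H$ of order $r$, define
$$K=\frac12\begin{pmatrix}J+H\\J-H\end{pmatrix}\in\{0,1\}^{2r\times r}.$$
All eigenvalues of $K^\top K=(J^\top J+H^\top H)/2$ are at least $r/2$.

A *block* has $2r$ probes and $h$ *core* nodes $(a,c)\in[r]\times\mathbb Z_g$. A *component* has $g^2$ left blocks and $g^2$ right blocks, with each side indexed by $\mathbb Z_g^2$. We use $\lfloor n/(6g^2h)\rfloor$ components and leave the other nodes isolated. Each component has three kinds of edges.

- *Fixed edges.* Within a block, probe $u$ is adjacent to core node $(a,c)$ exactly when $K_{ua}=1$.
- *Secret edges.* For each left block $i=(i_1,i_2)$, right block $j=(j_1,j_2)$ and $a,a'\in[r]$, one bit of $X$ switches the edge between core node $(a,j_1)$ of block $i$ and core node $(a',i_1)$ of block $j$.
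- *Query edges.* Draw a uniform $\rho\in\mathbb Z_g$, and call $(i,j)$ *active* if $j_1-i_1=\rho$. For each active pair, $F$ contains each edge between a probe of block $i$ and a probe of block $j$ independently with probability $1/2$.

A core node has $r$ fixed edges and at most $gr=h$ secret edges. A probe has at most $h$ fixed edges and at most $2rg=2h$ query edges. All degrees are therefore at most $d$.

#### 4.2.2 Analysis

**Theorem 4.3.** There is a constant $c>0$ such that every private protocol for $C_\square$ with $b\le c\min\{d^2,\sqrt{nd}\}$ bits per node has error $\Omega(nd^3\min\{1,d/b\}^3)$.

*Proof.* A secret edge and a query edge share no endpoint. A 4-cycle that contains both therefore has them as opposite edges, and its other two edges are fixed edges. So the count has the form required by Lemma 3.2. The coefficient of the secret bit $(i,j,a,a')$ is $(K^\top F_{ij}K)_{aa'}$, where $F_{ij}$ is the matrix of query edges between blocks $i$ and $j$.

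Given $\rho$, the matrices $F_{ij}$ are independent. For an active pair, the entries of $K^\top F_{ij}K$ have covariance $\frac14(K^\top K)\otimes(K^\top K)$, whose eigenvalues are at least $r^2/16$. Each pair is active with probability $1/g$. Since $\mathrm{Cov}(w)\succeq\mathbb E\,\mathrm{Cov}(w\mid\rho)$, we may take $\gamma=r^2/(16g)$.

A component has $g^4r^2=g^2h^2$ secret bits and $4g^2r=4gh$ probes. Hence $N\ge nh/12$ and $N/|S|=gh/4$. If $b\le\omega gh/8$, Lemma 3.2 gives error
$$\Omega(Nr^2/g)=\Omega(nh^3/g^3).$$
Take $g$ to be the least power of two that is at least $\max\{1,8b/(\omega h)\}$. If $g=1$, the conditions $g\le h$ and $6g^2h\le n$ are immediate. Otherwise $g\le16b/(\omega h)$, and they follow from the hypothesis on $b$ when $c$ is small. □

**Corollary 4.4.** If $d=o(n)$, a private protocol for $C_\square$ with error $O(d^4)$ needs $\Omega(\min\{d^2,(nd^2)^{1/3}\})$ bits per node.

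*Proof.* Suppose that $b\le c'\min\{d^2,(nd^2)^{1/3}\}$ with $c'\le c$. Since $(nd^2)^{1/3}\le\sqrt{nd}$, Theorem 4.3 gives error $\Omega(d^4\min\{n/d,c'^{-3}\})$. For small $c'$, this exceeds any given multiple of $d^4$. □

For dot-product protocols, the bound $\Omega(nd^3)$ holds at any communication cost.

**Theorem 4.5.** Every private dot-product protocol for $C_\square$ has error $\Omega(nd^3)$.

*Proof.* Let $h\ge4$ be the largest power of two that is at most $d/4$. Form $\lfloor n/(4h)\rfloor$ components, each with four groups $U,U',V,V'$ of $h$ nodes. Join $U$ to $V$, and $U'$ to $V'$, according to the matrix $(J+H)/2$. Let $s$ switch all edges between $U$ and $U'$, and let $t$ switch all edges between $V$ and $V'$. Degrees are at most $2h$, and $N=\Omega(nd)$.

A 4-cycle that uses switched edges on both sides has the form $u,u',v',v$. So Lemma 3.3 applies, and $P$ has diagonal blocks $\frac1{16}(J+H)\otimes(J+H)$. Each block is $\frac1{16}H\otimes H$ plus a matrix of rank at most $2h\le h^2/2$. Apply (5) with $\alpha=h/16$. □

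### 4.3 3-hop Path Counting

Put $y_i=d_i-1$, so that $C_\sqcup=y^\top Ay$. Each node will publish $y_i+\eta_i$ and write $y_i-\eta_i$ to its neighbors' cells. Because $A$ is symmetric,
$$(y+\eta)^\top A(y-\eta)=y^\top Ay-\eta^\top A\eta .$$
The remaining error is a sum of products of two noise variables, and it is not multiplied by any degree.

#### 4.3.1 Mechanism

Put $\delta_1=\delta/(5+2e^\varepsilon)$. Let $[-L,L]$ be the range of $\mathrm{TLap}(1,\varepsilon/4,\delta_1)$, and set $\Lambda=d+L$ and $R=\lceil nd\Lambda/\delta_1\rceil$. There are cells $0,1,\dots,n$, implemented by Lemma 2.2 with $\tau=\delta_1/(n+1)$.

**Algorithm 1: The local randomizer of $v_i$**

1. Draw $\eta_i\sim\mathrm{TLap}(1,\varepsilon/4,\delta_1)$ and a uniform mask $\zeta_i\in\{0,\dots,R-1\}$. Put $z_i=y_i+\eta_i$.
2. For each neighbor $v_j$, write $y_i-\eta_i$ to cell $j$.
3. Write $\zeta_i$ to cell $i$, and make $L+\eta_i$ further writes of $0$ to cell $i$.
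4. Write $-z_i\zeta_i$ to cell $0$. Node $v_1$ adds $\nu\sim\mathrm{TLap}(10\Lambda^2,\varepsilon/2,\delta_1)$ to this value.

Cell $i\ge1$ receives $z_i+L+2$ writes, so the analyst learns $z_i$. It also learns the sum $T_i$ of each cell, and it outputs
$$\tilde C_\sqcup=T_0+\sum_{i=1}^nz_iT_i .$$
This is a dot-product protocol with $M=(z,T_0,\dots,T_n)$. The masks cancel, which leaves
$$\tilde C_\sqcup=z^\top A(2y-z)+\nu=C_\sqcup-\eta^\top A\eta+\nu. \tag{7}$$

#### 4.3.2 Analysis

**Theorem 4.6.** The protocol is private.

*Proof.* An edge changes two coordinates of $y$ by one, so $z$ is $(\varepsilon/2,2\delta_1)$-DP.

Fix any $z\in[-\Lambda,\Lambda]^n$. If adding an edge turns $(A,y)$ into $(A',y')$, then $z^\top A(2y-z)$ changes by
$$z^\top(A'-A)(2y'-z)+2z^\top A(y'-y).$$
This has absolute value at most $6\Lambda^2+4d\Lambda\le10\Lambda^2$. By (7) and composition, $(z,\tilde C_\sqcup)$ is $(\varepsilon,3\delta_1)$-DP.

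We simulate the view from this pair. Given $\eta$ and $\nu$, each $T_i$ with $i\ge1$ is $\zeta_i$ shifted by at most $d\Lambda$. Replacing these sums by independent uniform elements of $\{0,\dots,R-1\}$ costs at most $nd\Lambda/R\le\delta_1$ in total variation distance.

The sum $T_0=\tilde C_\sqcup-\sum_iz_iT_i$ is then determined, as is the number of writes to each cell. By Lemma 2.2, simulating the messages costs a further $\delta_1$. So the view is $(\varepsilon,3\delta_1+2(1+e^\varepsilon)\delta_1)$-DP, which is $(\varepsilon,\delta)$-DP. □

**Theorem 4.7.** The estimate is unbiased and has variance $O(nd+d^4)$. Each node sends $\tilde O(d)$ bits, and the analyst takes $\tilde O(nd)$ time.

*Proof.* The term $\eta^\top A\eta$ is twice the sum of $\eta_i\eta_j$ over the edges. These products have mean zero, are uncorrelated, and have variance $O(1)$. The independent variable $\nu$ has mean zero and variance $O(d^4+\log^4n)$. The first claim now follows from (7).

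Each node makes at most $d+2L+2$ writes. The analyst counts and adds the messages in each cell and computes one dot product. □

**Theorem 4.8.** Every private dot-product protocol for $C_\sqcup$ has error $\Omega(nd+d^4)$.

*Proof.* Joining the centers of two disjoint stars with $\Theta(d)$ leaves changes $C_\sqcup$ by $\Theta(d^2)$. By Lemma 3.1(a), every private protocol has error $\Omega(d^4)$.

For the other term, let $h\ge2$ be the largest power of two that is at most $d/4$. Form $\lfloor n/(4h)\rfloor$ components, each with two groups $U,V$ of $h$ nodes joined according to $(J+H)/2$. Give each of these nodes its own pendant node on the same side. Let $s$ switch the pendant edges at the groups $U$, and let $t$ switch those at the groups $V$. Then $N=\Omega(n)$.

A pendant edge has an endpoint of degree one, so its own term in $C_\sqcup$ is zero. An edge $uv$ between $U$ and $V$ contributes $2(k_u+s_u/2)(k_v+t_v/2)$, for constants $k_u$ and $k_v$. So Lemma 3.3 applies, and $P$ has diagonal blocks $(J+H)/4$. The $J$ parts have total rank $N/h\le N/2$. Apply (5) with $\alpha=\sqrt h/4$. □

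These instances have no triangles, so the lower bound also holds for the ordinary number of 3-hop paths.

### 4.4 Longer Cycles

**Theorem 4.9.** Fix $k\ge4$, and let $n\ge d^k$. There is a constant $c>0$ such that every private protocol that counts $k$-cycles with $b\le cd^{\lfloor k/2\rfloor}$ bits per node has error $\Omega(n/d^{\lfloor k/2\rfloor-1})$.

*Proof.* Put $j=\lfloor k/2\rfloor-1$, $h=d-1$ and $D=h^{j+1}$. A component has $D$ left probes and $D$ right probes. Each probe is the root of its own complete $h$-ary tree of depth $j$. When $k$ is odd, each right probe is instead joined to such a root by one edge.

Each tree has $h^j$ leaves. Assign the $D$ probes of the opposite side to these leaves, $h$ to a leaf. For each left probe $u$ and right probe $v$, a bit $X_{uv}$ switches the edge between the leaf of $u$ assigned to $v$ and the leaf of $v$ assigned to $u$.

A component has $O(Dh^j)=O(d^{k-1})$ nodes. Using as many components as fit gives $N=\Omega(nD/h^j)$ and $N/|S|=D/2$.

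To draw $F$, match the left and right probes of each component by a uniform cyclic shift. Keep each matching edge independently with probability $1/2$. All degrees are at most $d$.

A path that joins two probes and avoids $F$ has length at least $k-1$. Between a left probe $u$ and a right probe $v$, equality holds only for the path through the edge $X_{uv}$. Since $F$ is a matching, a $k$-cycle contains at most one of its edges. The count is therefore $c_0(X)+\sum_{uv\in F}X_{uv}$.

Conditioning on the shifts shows that we may take $\gamma=1/(4D)$. For $b\le\omega D/4$, Lemma 3.2 gives error $\Omega(N/D)=\Omega(n/h^j)$. □

The number of $k$-cycles has sensitivity $O(d^{k-2})$, so the central error is $O(d^{2k-4})$. For $n\ge d^{3k}$, matching it thus requires $\Omega(d^{\lfloor k/2\rfloor})$ bits per node.

## 5 Future Work

The main open question is whether the trade-off in Theorem 4.3 is tight. For dot-product protocols, the dependence on $d$ remains open for triangles, and a factor of $\tilde O(d)$ separates our bounds for 4-cycles. It would also be useful to extend Theorem 4.1 to analyzers of any constant degree. That would cover the estimators outlined in [13] for 2-triangles and 4-cliques.
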